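# FAST-RATE ADAPTATION AT THE FULL SAMPLE SIZE IN PATTERN RECOGNITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider combining countably many procedures for estimating a conditional probability function. The known bounds with a penalty of order $1/n$ for arbitrary procedures compare the combined estimator with procedures trained on only part of the data. Under the assumptions of Yang (2000), we obtain a penalty of order $1/n$ relative to procedures trained on all $n$ observations. The feature distribution is unknown, and nothing is assumed about the stability of the procedures or about how their risks change with $n$.

Our first bound controls the risk of the combined procedure by a tail-weighted risk of the best candidate. The second controls a trimmed risk of the combined procedure by the ordinary risk of the best candidate. We show that ordinary risks cannot appear on both sides, even with an arbitrary constant factor.

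*Key words and phrases:* Aggregation, conditional probability, leave-one-out, oracle inequality, parametric bootstrap, sample splitting.

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $Y\in\{0,1\}$ and $X$ has an unknown law $\mu$. The target is $f(x)=P(Y=1\mid X=x)$. A procedure $\delta$ that produces $\hat f_n$ from $n$ observations has risk $R(f;n;\delta)=E\|\hat f_n-f\|^2_{L_2(\mu)}$.

We are given procedures $\delta_j$, $j\ge1$, with positive weights $\lambda_j$ summing to one. The estimators $\hat f_{j,n}$ of $\delta_j$ are measurable and take values in $[A_j,1-A_j]$, where $0<A_j<1/2$. In this setting, Theorem 1 of Yang (2000) gives a combined procedure whose risk is at most

$$2\inf_j\Big\{\frac1{N_n}\log\frac1{\lambda_j}+\frac{1}{A_j^2N_n}\sum_{l=n-N_n+1}^nR(f;l;\delta_j)\Big\}.\tag{1}$$

A penalty of order $1/n$ requires a window length $N_n$ of order $n$. A procedure that becomes accurate only near sample size $n$ therefore gets no credit. Yang raised the question of replacing the average in (1) by $R(f;n;\delta_j)$, and doubted that this is possible in general.

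The theory for candidates built on separate data is now well developed. Leading constant one is attainable without the factor $A_j^{-2}$ (Catoni (2004), Juditsky, Rigollet and Tsybakov (2008), Audibert (2009)). It is also attainable in deviation (Lecué and Rigollet (2014)), and by plain exponential weights in expectation (Høgsgaard, Rebeschini and Wegel (2026)). Applied to procedures, these results all give up $N$ training observations for a penalty of order $1/N$.

Results without sample splitting use the structure of the candidates. They cover projection and affine estimators (Leung and Barron (2006), Bellec (2018), Peng (2026)) and Lipschitz estimators of a Gaussian mean (Bellec and Zhang (2021)). Baraud (2011) and Baraud, Giraud and Huet (2014) allow arbitrary estimators, but their bounds include the cost of approximating these by models of controlled dimension.

We obtain a penalty of order $1/n$, for arbitrary procedures, in bounds that involve only their behavior at sample size $n$. The idea is to redraw a group of labels and refit. If a candidate reproduces the probabilities from which the labels were drawn, its fitted values lie near a list that does not depend on those labels. Few members of this list can be near the truth, so the same labels can be used for testing.

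Several ingredients are borrowed. Selection through pairwise tests follows Birgé (2006), and majority votes over blocks are as in Lugosi and Mendelson (2020). Refitting on simulated responses is the parametric bootstrap (e.g., Efron (2004)). The leave-one-out passage to a new feature, with both values of its label considered, is in the spirit of Haussler, Littlestone and Warmuth (1994) and Forster and Warmuth (2002).

Section 2 describes the method and Section 3 states the bounds and their limits. Section 4 treats minimax adaptation and Section 5 gives an example. Proofs are in Section 6. Throughout, $C$ denotes absolute constants and $C(\cdot)$ denotes constants depending only on the listed arguments.

## 2. Method of Adaptation

Fix a power of two $N\le n$. For the penalty to be of order $1/n$, take $N$ of order $n$.

**A. Selection in a sequence model.** Let $y\in\{0,1\}^N$ have independent coordinates and mean $\theta\in[0,1]^N$. The candidates are maps $T_j:\{0,1\}^N\to[A_j,1-A_j]^N$, $j\ge1$, and a constant vector $T_0\in[0,1]^N$. Give them weights $w_j=\lambda_j/2$ and $w_0=1/2$. Discard those with $w_j<e^{-N}$, which leaves finitely many. Write $|v|_I^2=\sum_{i\in I}v_i^2$, omitting $I$ when it contains all indices.

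Order the indices by a uniform random permutation $\pi$, independent of $y$. For each power of two $k\le N$, cut the ordered indices into consecutive *$k$-blocks* of length $k$. The tuning parameters are powers of two $s=s_j(k)\ge16$ and, for $j\ge1$, numbers $\gamma_j\in\{0,1/\log(2/A_j)\}$. Put

$$\Lambda=600,\qquad \varepsilon=\exp(-5\Lambda^2s/A_j).$$

A number outside $[A_j/2,1-A_j/2]$ is called *extreme*.

Fix $j$ and $k$. If $ks>N$, candidate $j$ has no representatives at scale $k$. Otherwise call each $ks$-block a *group*, so that a group consists of $s$ of the $k$-blocks. Steps 1–3 are carried out on each group $I$. For $j=0$ they are skipped, and $T_0$ restricted to $I$ is both the only net point and the representative.

- *Step 1.* For $g\in[0,1]^I$, let $P_g$ be the law of a vector $y'$ that equals $y$ off $I$ and has independent Bernoulli$(g_i)$ coordinates on $I$. For $\tau\in\{2^{-i/4}:i=0,\dots,\log_2N\}$, call a rational vector $g$ *$\tau$-stable* if it has at most $\gamma_js$ extreme coordinates and
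$$P_g\{|T_j(y')-g|_I>\tau\sqrt s\}\le\varepsilon.\tag{2}$$

- *Step 2.* Run through $\tau$ in increasing order and, for each $\tau$, through the $\tau$-stable vectors in a fixed enumeration of the rational vectors. Keep a vector, with *level* $\tau$, if its distance from every vector already kept exceeds $2\sqrt s$. The result is a finite ordered *net*. It does not depend on the labels in $I$.

- *Step 3.* The *representative* of $j$ on $I$ is the first net point $g$ with $|g-T_j(y)|_I\le3\sqrt s$, if there is one.

- *Step 4.* Let $D_{jl}=|T_j(y)-T_l(y)|^2/N$. Compare $j$ and $l$ at the scale $k$ with $10^4\le kD_{jl}<2\cdot10^4$. The score of a candidate on a $k$-block $B$ is $|y-g|_B^2$, where $g$ is its representative on its group containing $B$. The score is $\infty$ if there is no representative. Say that $j$ *beats* $l$ if its score is strictly smaller on more than half of the $k$-blocks. If there is no such $k\le N$, neither beats the other.

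- *Step 5.* Let $\hat\jmath$ be the first index minimizing $\Gamma_j=\max\{D_{jl}:j\text{ does not beat }l\}$.

**B. The combined procedures.** Let $\delta_0$ be any reference procedure with values in $[0,1]$, and let $\hat f_0$ be its estimator from the first $n+1-N$ observations.

Given a feature $x$ and a trial label $b\in\{0,1\}$, insert $(x,b)$ into the sample at a position $J$ drawn uniformly from the last $N$ of the $n+1$ positions. Let $y$ be the last $N$ labels of the enlarged sample. For each of these positions $i$ and each $j\ge1$, define $T_j(y)_i$ by deleting observation $i$, applying $\delta_j$ to the other $n$ observations, and evaluating at the deleted feature. Let $T_0$ list the values of $\hat f_0$ at the last $N$ features. Apply Steps 1–5 and set $e_b(x)=T_{\hat\jmath}(y)_J$.

Write $\lceil t\rceil_2$ for the smallest power of two that is at least $t$. We define two procedures.

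The procedure $\delta^*$ uses
$$\gamma_j=1/\log(2/A_j),\qquad s_j(k)=\lceil16+\log(1/w_j)+2\log(N/k)\rceil_2 .$$
It returns the median of $e_0(x)$, $e_1(x)$ and $\hat f_0(x)$, averaged over $(J,\pi)$.

For $0<\alpha\le1/2$, the randomized procedure $\delta^\alpha$ uses
$$\gamma_j=0,\qquad s_j(k)=\lceil C_0+\log(1/(\alpha w_j))\rceil_2,$$
where $C_0\ge16$ is a sufficiently large absolute constant. It returns $e_0(x)$.

## 3. Adaptation Risk Bounds

**A. Risks of interest.** Let $\hat f^{(i)}_{j,n}$ be the estimator of $\delta_j$ based on $Z_1,\dots,Z_{n+1}$ with $Z_i$ deleted. The leave-one-out loss

$$L_j=\frac1N\sum_{i=n+2-N}^{n+1}\big(\hat f^{(i)}_{j,n}(X_i)-f(X_i)\big)^2\tag{3}$$

involves only fits to exactly $n$ observations, and $EL_j=R(f;n;\delta_j)$. With $\kappa$ a sufficiently large absolute constant, define the *tail-weighted risk*

$$R^+(f;n;\delta_j)=\inf_{r\ge0}\Big\{r+E\big[L_j(1+NL_j/\lambda_j)^{\kappa/A_j}1\{L_j>r\}\big]\Big\}.\tag{4}$$

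Without the factor $(1+NL_j/\lambda_j)^{\kappa/A_j}$, this would equal $R(f;n;\delta_j)$.

For a possibly randomized procedure, define the *trimmed risk*

$$R_\beta(f;n;\delta)=\inf_{G:\,P(G)\ge1-\beta}E\big[(\hat f_n(X)-f(X))^21_G\big].$$

The event $G$ may depend on the sample, the randomization and the independent feature $X$. Thus $R_0=R$.

**B. Bounds for the combined procedures.**

**Theorem 1.** *For every $n$, $\mu$ and $f$, the procedure $\delta^*$ satisfies both*

$$R(f;n;\delta^*)\le\inf_{j\ge1}C(A_j)\Big\{\frac1N\log\frac e{\lambda_j}+R^+(f;n;\delta_j)\Big\}\tag{5}$$

*and*

$$R(f;n;\delta^*)\le C\Big\{\frac1N+R(f;n+1-N;\delta_0)\Big\}.\tag{6}$$

Inequality (6) preserves the earlier guarantee. Given $N_n\ge2$, let $N$ be the largest power of two not exceeding $N_n/2$, and let $\delta_0$ be Yang's procedure with window length $N_n+1-N$. Then $R(f;n+1-N;\delta_0)$ is at most twice (1). So the same procedure satisfies (5) and, up to an absolute factor and a term $C/N_n$, the bound (1). Any of the later sample-splitting methods can serve as $\delta_0$ instead.

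**Corollary 1.** *Let $N\ge n/8$. For every $j$, with $q=1+(\kappa/A_j)\log(2n/\lambda_j)$,*

$$R(f;n;\delta^*)\le C(A_j)\Big\{\frac1n\log\frac e{\lambda_j}+(EL_j^q)^{1/q}\Big\}.$$

*If $P(L_j>r_j+Bu/n)\le e^{-u}$ for all $u>0$, where $r_j\ge0$ and $B>0$, then*

$$R(f;n;\delta^*)\le C(A_j,B)\Big\{\frac1n\log\frac e{\lambda_j}+r_j\Big\}.$$

The procedure does not use $r_j$ or $B$, and no tail condition is placed on the other candidates. The next result needs only the ordinary risk of $\delta_j$.

**Theorem 2.** *For every $n$, $\mu$, $f$, $0<\alpha\le1/2$ and $j\ge1$,*

$$R_{\alpha/A_j}(f;n;\delta^\alpha)\le C\Big\{\frac1{A_jN}\log\frac1{\alpha\lambda_j}+(\alpha\lambda_j)^{-\kappa/A_j}R(f;n;\delta_j)\Big\}.\tag{7}$$

Thus, for each fixed $j$, the rate $R(f;n;\delta_j)+1/n$ is attained outside an event whose probability can be made as small as desired.

**Remark.** The constants are very large, and the method is not computationally practical. The gain is in the sample size at which the candidates are judged. We do not obtain leading constant one, and we do not address Yang's bound on the cumulative risk, which has no window.

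**C. Limits to improvement.** One cannot put $R$ in place of $R^+$ in (5), or remove the trimming in (7). This confirms Yang's doubt for expected risks, even when $\mu$ is known.

**Proposition 1.** *Let $\mu$ be uniform on $[0,1]$. For infinitely many $n$, there are two procedures with values in $[1/4,3/4]$ and a finite class $\mathcal F$ such that*

$$\max_{f\in\mathcal F}\min_{j=1,2}R(f;n;\delta_j)\le\frac Cn,\qquad \inf_\delta\max_{f\in\mathcal F}R(f;n;\delta)\ge\frac{(\log n)^{1/4}}{Cn}.$$

The boundedness condition cannot simply be dropped either.

**Proposition 2.** *For every $n$ and $\eta>0$, there are a finite feature space and two $[0,1]$-valued procedures with the following property. For any estimator $\hat f_n$, some $(\mu,f)$ and $j\in\{1,2\}$ satisfy $P(L_j>0)\le\eta$ and $P\{|\hat f_n(X)-f(X)|\ge1/2\}\ge1/2-\eta$.*

## 4. Minimax-Rate Adaptation

Let $R(\mathcal F;n)$ be the minimax risk over a class $\mathcal F$. Theorem 3 of Yang (2000) gives adaptation over convex classes for which $R(\mathcal F;\lfloor n/2\rfloor)$ and $R(\mathcal F;n)$ have the same order. For bounded classes and the trimmed risk, neither condition is needed.

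**Corollary 2.** *Let $\mathcal F_1,\mathcal F_2,\dots$ be any classes of functions with values in $[A,1-A]$, where $0<A<1/2$. For each $0<\beta<1$, there is a procedure $\delta$ such that, for all $j$ and $n$,*

$$\sup_{f\in\mathcal F_j}R_\beta(f;n;\delta)\le C(j,\beta,A)\{R(\mathcal F_j;n)+1/n\}.$$

## 5. An Example of High-Dimensional Estimation

The improvement over (1) can be polynomial in $n$. Let $X$ be uniform on $\{0,1\}^d$. For $a\in\{0,1\}^d$, let $f_a(x)=1/4+\langle a,x\rangle/2$, with the inner product taken modulo 2. Let $\delta_1$ return the maximum likelihood estimate if it is unique, and the constant $1/2$ otherwise. Its loss is zero if it identifies $a$ and at least $1/16$ otherwise. Take $\lambda_1=1/2$, and let the other procedures be arbitrary.

Let $S_l$ be the log-likelihood ratio of the true $f_a$ against the constant $1/2$ after $l$ observations. It is a sum of bounded independent terms with a common mean $c>0$. The standard channel coding bounds state that, for $u>0$,

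$$P(\text{failure})\le P(S_l\le d\log2+u)+e^{-u},\qquad P(\text{success})\le P(S_l\ge d\log2-u)+e^{-u}.$$

The first is a union bound over the wrong values of $a$, whose residuals are fair coins. The second follows by changing measure to fair labels and averaging over $a$, since the success probability does not depend on $a$.

Take $d=\lfloor(cn-b\sqrt{n\log n})/\log2\rfloor$ with $b$ a large constant. By Hoeffding's inequality, the failure probability at sample size $n$ is below any prescribed power of $1/n$. Taking $r=0$ in (4) gives $R^+(f_a;n;\delta_1)=O(1/n)$, so Theorem 1 gives risk $O(1/n)$.

For large $n$ and $l\le n-(2b/c)\sqrt{n\log n}$, however, $R(f_a;l;\delta_1)\ge1/32$. Whatever the window length, the guarantee (1) relative to $\delta_1$ is therefore no better than order $(n\log n)^{-1/2}$. The same holds for every hold-out bound of the form $R(f_a;n-m;\delta_1)+1/m$.

## 6. Proof of the Results

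We first work in the sequence model. There we write $T_j=T_j(y)$ and $L_j=|T_j-\theta|^2/N$. Sums over $k$ run over powers of two.

Two standard estimates will be used. First, let $u\in[0,1]^N$ be fixed, let $I$ be a uniform random subset of given size, and put $m=E\sum_Iu_i$. The Chernoff bounds remain valid for sampling without replacement (Hoeffding (1963, Theorem 4)), so

$$P\Big(\sum_Iu_i\ge z\Big)\le(em/z)^z,\qquad P\Big(\sum_Iu_i\le m/2\Big)\le e^{-m/8}.\tag{8}$$

We apply (8) given $y$, with $u_i=(T_j-\theta)_i^2$. This is legitimate because $T_j$ does not depend on $\pi$.

Second, for a fixed vector $g$ and a $k$-block $B$, let

$$W_B(g)=|y-g|_B^2-|y-\theta|_B^2=v-2\sum_{i\in B}(y_i-\theta_i)(g_i-\theta_i),\qquad v=|g-\theta|_B^2.$$

By Hoeffding's inequality, each tail of $W_B(g)-v$ at $t$ is at most $e^{-t^2/(2v)}$. We say that

- $B$ *flatters* $g$ if $|g-\theta|_B\ge40$ and $W_B(g)\le800$;
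- $B$ *$\tau$-penalizes* $g$ if $|g-\theta|_B\le20\tau$ and $W_B(g)>800$.

Given $\pi$, these events have probability at most $e^{-200}$ and $e^{-200/\tau^2}$, and different blocks are independent. Among $t$ blocks, with $t$ a multiple of 16, a union bound over at most $2^t$ subsets gives

$$P(\text{at least }t/16\text{ flatter }g)\le e^{-11t},\qquad P(\text{at least }t/16\ \tau\text{-penalize }g)\le e^{-11t/\tau^2}.\tag{9}$$

For the blocks of a group $I$, (9) applies to each net point, conditionally on $\pi$ and the labels off $I$.

Call a net point $g$ on $I$ *local* if $|g-\theta|_I\le\Lambda\sqrt s$.

**Lemma 1.** *Each net has at most $2e^s$ local points. If $j\ge1$ and $\gamma_j=0$, each local point $g$ of level $\tau$ satisfies $P_\theta\{|T_j(y')-g|_I\le\tau\sqrt s\}\ge3/4$.*

**Proof.** The case $j=0$ is trivial. Write $A=A_j$. Let $\bar\theta=\theta$ if $\gamma_j=0$, and otherwise let $\bar\theta$ be $\theta$ clipped to $[A/2,1-A/2]$.

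Fix a local point $g$ of level $\tau$, and let $\Omega_g=\{|T_j(y')-g|_I\le\tau\sqrt s\}$. Let $H$ be the event that $y'$ takes, on the extreme coordinates of $g$, the values most likely under $P_g$. There are at most $\gamma_js$ such coordinates. Hence $P_g(H)\ge e^{-s}$ and $P_{\bar\theta}(H)\ge e^{-s}$, and $H$ is certain if $\gamma_j=0$.

On the other coordinates, $g_i(1-g_i)\ge A/4$ and $|\bar\theta_i-g_i|\le|\theta_i-g_i|$. The likelihood ratio of $P_{\bar\theta}(\cdot\mid H)$ to $P_g(\cdot\mid H)$ thus has second moment

$$\prod_{i:\ g_i\text{ not extreme}}\Big(1+\frac{(\bar\theta_i-g_i)^2}{g_i(1-g_i)}\Big)\le e^{4\Lambda^2s/A}.$$

By (2) and the Cauchy–Schwarz inequality,
$$P_{\bar\theta}(\Omega_g^c\mid H)\le(\varepsilon e^se^{4\Lambda^2s/A})^{1/2}\le1/4.$$
This proves the second claim, and shows that $P_{\bar\theta}(\Omega_g)\ge\frac34e^{-s}$. Net points are more than $2\sqrt s$ apart, so the events $\Omega_g$ are disjoint. The first claim follows. ∎

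The next lemma shows that a distant candidate rarely scores well. Let $U_{l,k}$ be the event that $99^2\le kL_l\le143^2$ and that, on at least $5/16$ of the $k$-blocks $B$, candidate $l$ has a representative $g$ with $W_B(g)\le800$.

**Lemma 2.** *We have $P(U_{l,k})\le Ce^{-s_l(k)}$. With the tuning of $\delta^\alpha$, moreover, $\sum_kP(U_{l,k})\le Ce^{-s_l}$.*

**Proof.** The event is empty if $ks>N$, so assume $ks\le N$. Call a group *bad* if at least $s/16$ of its blocks flatter the same local net point. By Lemma 1 and (9), a group is bad with probability at most $2e^{-10s}$, conditionally on $\pi$ and the labels outside it.

On $U_{l,k}$, assign each block counted in its definition to the first applicable category:

(a) $|T_l-\theta|_B^2<kL_l/2$;

(b) its group $I$ has $|T_l-\theta|_I>572\sqrt s$;

(c) the representative $g$ has $|g-T_l|_B>12$;

(d) its group is bad;

(e) none of the above.

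Since $kL_l\le143^2$ and $|g-T_l|_I\le3\sqrt s$, each of (b) and (c) covers at most $1/16$ of all blocks. In (e), $g$ is local and $|g-\theta|_B\ge99/\sqrt2-12>40$, so $B$ flatters $g$. Its group is not bad, so (e) also covers at most $1/16$ of all blocks. Hence (a) or (d) covers at least $1/16$.

If (a) does, some union of $N/(16k)$ blocks carries less than half of its expected share of $|T_l-\theta|^2$. Given $y$ with $kL_l\ge99^2$, (8) bounds the probability of this by $2^{N/k}e^{-NL_l/128}\le e^{-N/k}\le e^{-s}$. Markov's inequality for (d) now gives

$$P(U_{l,k})\le e^{-s}P(99^2\le kL_l\le143^2)+16P(I_k\text{ is bad}),$$

where $I_k$ is the first group at scale $k$. This proves the first claim.

For the second claim, $s$ does not depend on $k$, so the first terms sum to at most $2e^{-s}$. A bad group $I$ has a net point with $10\sqrt s\le|g-\theta|_I\le600\sqrt s$. The existence of such a point is determined by $\pi$ and the labels off $I$. When it exists, Lemma 1 shows that $9\sqrt s\le|T_l-\theta|_I\le601\sqrt s$ with conditional probability at least $3/4$. For $l=0$ this holds with certainty. Therefore

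$$P(I_k\text{ is bad})\le\tfrac83e^{-10s}\,P\big(81s\le|T_l-\theta|_{I_k}^2\le601^2s\big).$$

Given $y$, the last probability is at most $kL_l/81$ by Markov's inequality. When $kL_l\ge2\cdot601^2$, it is at most $e^{-kL_l/8}$ by (8). Its sum over powers of two $k$ is thus bounded by an absolute constant. ∎

We next show that an accurate candidate usually scores well. Let $V_{j,k}$ be the event that $kL_j>1$ or that, on at least $3/16$ of the $k$-blocks $B$, candidate $j$ has no representative $g$ with $W_B(g)\le800$.

**Lemma 3.** *Suppose $ks\le N$. Let $j\ge1$, and let $\tau$ be one of the levels, with $\tau=1$ unless $\gamma_j=0$. For the first group $I$, put*

$$z=\tfrac14\min\{\tau^2s,\ A_j^2\max(\gamma_js,1)\},\qquad p=P(|T_j-\theta|_I^2>z).$$

*Then*

$$P(V_{j,k})\le P(kL_j>1)+48p/\varepsilon+32e^{-s/\tau^2}.$$

*For $j=0$, if $kL_0\le1$, then $P(V_{0,k})\le e^{-s}$.*

**Proof.** Call a group $I$ *good* if the following three conditions hold:

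(i) $P_\theta\{|T_j(y')-\theta|_I^2>z\}\le\varepsilon/2$;

(ii) $|T_j-\theta|_I^2\le z$;

(iii) each local net point is $\tau$-penalized by fewer than $s/16$ blocks.

The left side of (i) has expectation $p$. By Markov's inequality, Lemma 1 and (9), each group fails to be good with probability at most $3p/\varepsilon+2e^{-s/\tau^2}$.

Let $I$ be good. Each extreme coordinate of $\theta$ in $I$ contributes more than $A_j^2/4$ to $|T_j-\theta|_I^2$, so (ii) allows at most $\gamma_js$ of them. Choose a rational $g'$ with no further extreme coordinates, so close to $\theta$ that $|g'-\theta|_I\le\tau\sqrt s/2$ and the total variation distance between $P_{g'}$ and $P_\theta$ is at most $\varepsilon/2$. By (i), $g'$ is $\tau$-stable.

Some net point of level at most $\tau$ therefore lies within $2\sqrt s$ of $g'$, and hence within $3\sqrt s$ of $T_j$. So the representative $g$ exists, has level at most $\tau$, and satisfies $|g-\theta|_I\le3.5\sqrt s$. In particular it is local.

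If $\gamma_j=0$, Lemma 1 and (i) give a $y'$ with both $|T_j(y')-g|_I\le\tau\sqrt s$ and $|T_j(y')-\theta|_I\le\tau\sqrt s/2$. Thus $|g-\theta|_I\le5\tau\sqrt s$ in every case. Fewer than $s/16$ blocks of $I$ then have $|g-\theta|_B>20\tau$, and by (iii) fewer than $s/8$ have $W_B(g)>800$.

Consequently $V_{j,k}$ requires that $kL_j>1$ or that at least $1/16$ of the groups are not good. Markov's inequality gives the bound.

For $j=0$, at most $1/400$ of the blocks have $|T_0-\theta|_B>20$. Apply (9) with $\tau=1$ and $t=N/k\ge s$. ∎

**Lemma 4.** *Let $U_k=\bigcup_lU_{l,k}$. For every retained $j$ and every power of two $k_0\le N$,*

$$L_{\hat\jmath}\le2L_j+\frac{2\cdot10^4}{k_0}+\sum_{k\le k_0}\frac{4\cdot10^4}{k}\,1_{V_{j,k}\cup U_k}.\tag{10}$$

**Proof.** At least one of $j$ and $\hat\jmath$ does not beat the other. Hence $D_{j\hat\jmath}\le\max(\Gamma_j,\Gamma_{\hat\jmath})=\Gamma_j$, and $L_{\hat\jmath}\le2L_j+2\Gamma_j$.

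Suppose $\Gamma_j\ge10^4/k_0$. Then $j$ fails to beat some $l$ with $D_{jl}=\Gamma_j$, at a scale $k\le k_0$ with $\Gamma_j<2\cdot10^4/k$. It remains to show that $V_{j,k}\cup U_k$ occurs.

If it did not, then $kL_j\le1$, and the triangle inequality would give $99^2\le kL_l\le143^2$. On more than $1-3/16-5/16=1/2$ of the blocks, the score of $j$ would be at most $|y-\theta|_B^2+800$ and that of $l$ would exceed this value. Then $j$ would beat $l$, a contradiction. ∎

**Proof of Theorem 1.** *The sequence model.* The tuning gives $e^{-s_l(k)}\le w_l(k/N)^2$. By Lemma 2,

$$\sum_{k\le N}k^{-1}\{P(U_k)+e^{-s_j(k)}\}\le C/N.$$

Also $s_j(k)\le32+2\log(1/w_j)+4\log(N/k)$. It follows that $ks_j(k)\le N$ whenever $k\le K_j:=N/(128\log(e/w_j))$. For $j\ge1$ and $\kappa\ge20\Lambda^2$, it also follows that

$$1/\varepsilon\le C(A_j)\{N/(\lambda_jk)\}^{\kappa/A_j}.$$

Fix $j\ge1$ and $r\ge0$, and write $A=A_j$. We claim that

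$$EL_{\hat\jmath}\le C(A)\Big\{\frac1N\log\frac e{\lambda_j}+r+E\big[L_j(1+NL_j/\lambda_j)^{\kappa/A}1\{L_j>r\}\big]\Big\}.\tag{11}$$

Put $c=A^2\gamma_j/4$, and choose $\eta=\eta(A)\in(0,1]$ so small that $(e\eta/c)^c\le\exp(-5\Lambda^2/A-1)$. If $\min(\eta/r,K_j)<1$, then (11) is trivial because $L_{\hat\jmath}\le1$. This covers every discarded $j$. Otherwise let $k_0$ be the largest power of two not exceeding this minimum.

For $k\le k_0$, use Lemma 3 with $\tau=1$, so that $z\ge cs$. By (8),

$$p\le P(kL_j>\eta)+(e\eta/c)^{cs}\le P(kL_j>\eta)+\varepsilon e^{-s}.$$

Hence $P(V_{j,k})\le C\{\varepsilon^{-1}P(kL_j>\eta)+e^{-s}\}$. The event $kL_j>\eta$ implies both $L_j>r$ and $1/k<L_j/\eta$. Summing a geometric series gives

$$\sum_{k\le k_0}\frac1k\Big(\frac N{\lambda_jk}\Big)^{\kappa/A}1\{kL_j>\eta\}\le C(A)L_j\Big(\frac{NL_j}{\lambda_j}\Big)^{\kappa/A}1\{L_j>r\}.$$

Taking expectations in (10) proves (11).

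For $j=0$, take $k_0$ to be the largest power of two not exceeding $\min(1/L_0,K_0)$. The last part of Lemma 3 then gives

$$EL_{\hat\jmath}\le C(L_0+1/N),\tag{12}$$

which is again trivial if the minimum is below one.

*Passage to a new feature.* Insert an independent pair $(X,Y)$ at position $J$. The enlarged sample is i.i.d. and independent of $(J,\pi)$. Averaging over $J$ therefore gives

$$E(e_Y(X)-f(X))^2=EL_{\hat\jmath}.\tag{13}$$

Given all its features and its first $n+1-N$ labels, the enlarged sample follows the sequence model with $\theta_i=f(X_i)$, and $L_j$ is the loss (3). Thus (11) holds unconditionally for each fixed $r$. Likewise (12) holds with $L_0$ replaced by $R(f;n+1-N;\delta_0)$.

Let $H_j$ be the event that $f(X)$ is extreme for $A_j$. Off $H_j$, each label has conditional probability at least $A_j/2$. Let $\phi_0,\phi_1\ge0$ be functions of the original sample and $(X,J,\pi)$. Then

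$$E[(\phi_0+\phi_1)1_{H_j^c}]\le\frac2{A_j}E\phi_Y,\qquad P(H_j)\le\frac4{A_j^2}R(f;n;\delta_j).\tag{14}$$

The second inequality holds because $|\hat f_{j,n}(X)-f(X)|\ge A_j/2$ on $H_j$.

The median of three numbers lies between any two of them, and averaging over $(J,\pi)$ does not increase the risk. Using the pair $e_Y(X),\hat f_0(X)$ with (12) and (13) proves (6). Using the pair $e_0(X),e_1(X)$ with (13) and (14) gives

$$R(f;n;\delta^*)\le2A_j^{-1}EL_{\hat\jmath}+4A_j^{-2}R(f;n;\delta_j).$$

Since $R\le R^+$, (11) now yields (5). ∎

**Proof of Theorem 2.** Begin in the sequence model. Write $A=A_j$, $s=s_j$ and $\rho=EL_j$. Let $k_0\le N/s$ be a power of two. For $k\le k_0$, apply Lemma 3 with $\tau=(k/k_0)^{1/4}$. Then $z\ge\tau^2A^2/4$, and Markov's inequality gives

$$p\le ks\rho/z\le4sk_0\rho\,\tau^2/A^2,\qquad P(kL_j>1)\le k\rho.$$

Summing over $k\le k_0$ and using the second part of Lemma 2, we find an absolute constant $C_1$ such that

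$$P\Big(\bigcup_{k\le k_0}(V_{j,k}\cup U_k)\Big)\le C_1\sum_le^{-s_l}+\frac{C_1sk_0\rho}{A^2\varepsilon}.$$

The first term is at most $\alpha/4$ if $C_0\ge\log(4C_1)$. Let $k_0$ be the largest power of two not exceeding

$$\min\{N/s,\ \alpha A^2\varepsilon/(4C_1s\rho)\},$$

and let $G'$ be the complement of the union. Then $P(G')\ge1-\alpha/2$. Since $s\le C\log(1/(\alpha\lambda_j))$ and $\alpha\lambda_j\le1/2$, (10) gives

$$E[L_{\hat\jmath}1_{G'}]\le C\Big\{\frac sN+\frac{s\rho}{\alpha A^2\varepsilon}\Big\}\le C\Big\{\frac1N\log\frac1{\alpha\lambda_j}+(\alpha\lambda_j)^{-C/A}\rho\Big\}.$$

If the minimum is below one, as it is for a discarded $j$, this bound holds with $G'$ the whole space.

Now average over the features and the first $n+1-N$ labels, which replaces $\rho$ by $R(f;n;\delta_j)$. The event $G'$ depends only on the enlarged sample and $\pi$, so (13) remains true with $1_{G'}$ inserted on both sides.

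Let $G'_b$ be the event that $G'$ holds when $(X,b)$ is inserted, and set $G=G'_0\cup H_j$. By (14), $P(G^c)\le\alpha/A$ and

$$E[(e_0(X)-f(X))^21_G]\le2A^{-1}E[L_{\hat\jmath}1_{G'}]+4A^{-2}R(f;n;\delta_j).$$

This proves (7) for $\kappa$ sufficiently large. ∎

**Proof of Corollary 1.** Put $m=\kappa/A_j$ and $\ell=(EL_j^q)^{1/q}$. With $r=e\ell$, the expectation in (4) is at most $(2n/\lambda_j)^me^{-(q-1)}\ell=\ell$. Hence $R^+\le4\ell$, which gives the first claim.

For the second claim, $P(L_j>t)\le e^{-nt/(2B)}$ for $t\ge2r_j$. Integrating this tail shows that, for $r\ge2r_j$, the expectation in (4) is at most $C(A_j,B)\,n^{-1}\lambda_j^{-m}e^{-nr/(4B)}$. Take $r=2r_j+4Bm\log(1/\lambda_j)/n$. ∎

**Proof of Corollary 2.** Let $\delta_j$ have maximal risk over $\mathcal F_j$ at most $R(\mathcal F_j;n)+1/n$. Clipping it to $[A,1-A]$ does not increase that risk. Apply Theorem 2 with $\lambda_j=2^{-j}$, $\alpha=\beta A$ and $N>n/2$. ∎

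**Proof of Proposition 1.** Let $c=1-\sqrt3/2$. For a large integer $\nu$, put $m=\lceil e^{c\nu}\nu^{-1/4}\rceil$ and $n=m\nu$, so that $\nu\asymp\log n$. Divide $[0,1]$ into $m$ equal cells. For $\sigma\in\{-1,1\}^m$, let $f_\sigma=1/2+\sigma_i/4$ on cell $i$, and let $\mathcal F$ consist of these functions. Let $\delta_1$ and $\delta_2$ maximize the likelihood subject to $\prod_i\sigma_i=1$ and $\prod_i\sigma_i=-1$, respectively.

Let $S_i$ be the sum of $\sigma_i(2Y-1)$ over the observations in cell $i$. Let $S$ be the total of the $S_i$ over one or two cells, of combined mass $a$. It is a sum of $n$ independent steps equal to $1,-1,0$ with probabilities $3a/4$, $a/4$, $1-a$. Exponential tilting gives

$$P(S=v)=3^{v/2}(1-ca)^n\tilde P(S=v).$$

Under $\tilde P$ the steps are symmetric, and nonzero with probability $a'=(1-c)a/(1-ca)$. The characteristic function $(1-a'+a'\cos t)^n$ is nonnegative. Fourier inversion thus gives $\tilde P(S=v)\le\tilde P(S=0)\asymp(na)^{-1/2}$. Since $na^2\to0$,

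$$P(S_1=0)\asymp e^{-c\nu}\nu^{-1/2},\qquad P(S_1+S_2\le0)\le Ce^{-2c\nu}\nu^{-1/2}.$$

If the procedure with the correct parity errs in cell $i$, it also errs in another cell $i'$. Correcting both cannot increase the likelihood, so $S_i+S_{i'}\le0$. Its risk is therefore at most $Cme^{-2c\nu}\nu^{-1/2}\le C/n$.

Under the uniform prior on $\sigma$, the posterior of $\sigma_i$ is uniform when $S_i=0$. The Bayes risk is thus at least $P(S_1=0)/16\asymp\nu^{1/4}/n$. ∎

**Proof of Proposition 2.** We use additive secret sharing, with all sums modulo 2. Take an integer $M\ge\max\{n+1,(n+1)^2/\eta\}$. Draw independent fair bits $\omega,\varphi(1),\dots,\varphi(M)$. Independently for each $(n+1)$-element set $S\subset\{1,\dots,M\}$, draw bits $(v_{S,u})_{u\in S}$ uniformly subject to

$$\sum_{u\in S}\{v_{S,u}+\varphi(u)\}=\omega.\tag{15}$$

Given these choices, define $(\mu,f)$ by drawing $u$ uniformly from $\{1,\dots,M\}$ and setting $X=(u,(v_{S,u})_{S\ni u})$ and $Y=\varphi(u)$.

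With probability at least $1-\eta$, the indices of the $n$ training features and the new feature are distinct and form a set $S$. The two procedures solve (15) for the missing label, one assuming $\omega=0$ and the other $\omega=1$. If the indices are not distinct, both return $1/2$. The procedure with the correct assumption has $L_j=0$ whenever the indices are distinct.

For every other set $S'$, at least one share is unobserved, so its observed shares are fair bits independent of $(\omega,\varphi)$. The sample and the new feature therefore depend on $\omega$ and the missing label only through their sum. Given distinct indices, the missing label is thus conditionally a fair bit, and any estimator errs by at least $1/2$ with probability at least $1/2$. Averaging over the construction shows that some $(\mu,f)$ has the stated property. ∎

## References

Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Ann. Statist.* **37**, 1591-1646.

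Baraud, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields* **151**, 353-401.

Baraud, Y., Giraud, C. and Huet, S. (2014). Estimator selection in the Gaussian setting. *Ann. Inst. H. Poincaré Probab. Statist.* **50**, 1092-1119.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46**, 30-59.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864-1903.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273-325.

Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer, Berlin.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *J. Amer. Statist. Assoc.* **99**, 619-632.

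Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* **64**, 76-102.

Haussler, D., Littlestone, N. and Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.* **115**, 248-292.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.

Høgsgaard, M. M., Rebeschini, P. and Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* **36**, 2183-2206.

Lecué, G. and Rigollet, P. (2014). Optimal learning with Q-aggregation. *Ann. Statist.* **42**, 211-224.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52**, 3396-3410.

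Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* **22**, 925-965.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Yang, Y. (2000). Adaptive estimation in pattern recognition by combining different procedures. *Statist. Sinica* **10**, 1069-1089.
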